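\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{dsfont}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The Minimax Allan Variance of an Ensemble of Identical Atomic Clocks with Byzantine Faults}
\author{Claude}
\date{Autonomous unpublished manuscript}


\IEEEtitleabstractindextext{%
\begin{abstract}
This paper determines how stable a time scale can be when up to $f<N/2$ of its $N$ clocks behave arbitrarily.
The healthy clocks are independent Gaussian clocks with a common known noise law, comparisons are noise-free, and the faulty clocks may collude and know the ideal time.
For $N\geq 4f$, the least long-run Allan variance that can be guaranteed is exactly $(\sqrt N+\sqrt f)/(N(\sqrt N-\sqrt f))$ times that of one clock.
For $2f<N<4f$, the factor is at most $1/N+1/(N-2f)$.
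This value is exact when $4f$ divides $N^2$, and is otherwise within a factor $1+2/\sqrt f$ of the optimum.
A single real-time algorithm attains these bounds at all averaging times, with probability arbitrarily close to one, and the lower bounds also hold for nonlinear and post-processed time scales.
In particular, one faulty clock in a large ensemble costs as much stability as the removal of about $2\sqrt N$ healthy ones.
The loss comes from attacks on the unobservable ensemble mean.
The algorithm is an explicit ensemble mean whose weights are computed from a fractional matching in the graph of failed clock comparisons.
\end{abstract}
}

\maketitle

\section{Introduction}

\subsection{Background}

A time scale is built from many clocks for two reasons.
Averaging $N$ similar clocks divides the Allan variance by $N$, and redundancy protects the output against a clock that misbehaves \cite{levine}.
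The first purpose has a precise theory.
Ishizaki, Kawaguchi, Yano, and Hanado \cite{eem} split an ensemble into observable clock differences and an unobservable weighted mean, and showed how the weights of this explicit ensemble mean determine the stability.
Dey et al.\ \cite{dey} extended the framework to mixed ensembles.
The analysis in \cite{eem} is motivated by resilient timing, but assumes that every clock follows its model and leaves abnormal clocks to future work.
It therefore does not say how much of the averaging gain survives when some clocks cannot be trusted.

Arbitrary, or Byzantine, faults have been studied in several related settings.
Fault-tolerant synchronization keeps healthy clocks together and can preserve the drift bound of a single oscillator \cite{lamport,srikanth}, but does not aim to improve on it.
In secure state estimation, bounded error requires detectability after the removal of any $2f$ sensors \cite{nakahira}.
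Under a similar observability condition, Mishra et al.\ \cite{mishra} use residual tests over long windows, with the worst Kalman filter on $N-f$ sensors as their benchmark.
A clock ensemble violates these conditions even without faults.
Ren et al.\ \cite{ren} optimize an error exponent for a fixed state that is measured repeatedly, whereas a time scale must estimate a new quantity at every step.

Closest to our problem is robust mean estimation, with each clock record viewed as one high-dimensional sample.
Kane et al.\ \cite{kane} study its online version, and Peng and Neykov \cite{peng} study offline minimax rates near the breakdown point.
These results hold up to constant or logarithmic factors.
In time metrology the constant matters, because a factor of two in variance corresponds to twice as many atomic clocks.

\subsection{Contributions}

For real numbers $N>2f\geq0$, define
\begin{equation}\label{eq:rho}
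\rho(N,f):=
\begin{cases}
\displaystyle \frac1N\,\frac{\sqrt N+\sqrt f}{\sqrt N-\sqrt f}, & N\geq 4f,\\[3mm]
\displaystyle \frac1N+\frac1{N-2f}, & 2f<N\leq 4f.
\end{cases}
\end{equation}
Assume that the healthy clocks are independent and Gaussian with a common known law, that comparisons are noise-free, and that the faulty clocks may know the ideal time.
We prove the following.

\begin{itemize}
\item With probability arbitrarily close to one, a single real-time algorithm keeps the long-run Allan variance at or below $\rho(N,f)$ times that of one clock, at every averaging time and under every attack.
\item No algorithm guarantees a smaller factor if $N\geq4f$ or $4f$ divides $N^2$. In the remaining cases, none improves on it by more than a factor $1+2/\sqrt f$.
\item For unequal clocks with proportional noise spectra, the optimum is between $1$ and $1.587$ times the Allan variance obtained by discarding the $2f$ best clocks.
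\end{itemize}

Several ingredients have earlier sources.
Inferring clock noise from pairwise variances is the three-cornered hat method \cite{gray}.
Recording pairs that contain a faulty party is the idea of dispute control \cite{dispute}.
Our quadratic matching program is a form of load balancing \cite{fujishige,hajek}.
The simplest of our attacks is a reflection, similar to the sign reversal of innovations in \cite{guo}.
To our knowledge, the formula \eqref{eq:rho}, the attacks that force it, and the weights that attain it are new.

\subsection{Mathematical Preliminaries}

\subsubsection{Symbols}

We write $\mathds N:=\{1,\ldots,N\}$ and $(a)_+:=\max\{a,0\}$.
In a graph, $i\sim j$ means that $i$ and $j$ are adjacent, and a set is independent if it contains no edge.
For a sequence $x$, put
\[
\triangle_m^2x[k]:=x[k+2m]-2x[k+m]+x[k],\qquad
W_m(x;T):=\sum_{k=0}^{T-1}\bigl(\triangle_m^2x[k]\bigr)^2 .
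\]
We will use the identity
\begin{equation}\label{eq:tri}
\triangle_m^2x[k]=\sum_{l=0}^{m-1}\sum_{l'=0}^{m-1}\triangle_1^2x[k+l+l'].
\end{equation}

\subsubsection{Gaussian Concentration}

Let $\xi$ be a zero-mean Gaussian vector in $\mathbb R^T$ whose covariance has spectral norm at most $a$.
By \cite[Lemma~1]{laurent},
\begin{equation}\label{eq:LM}
\mathbb P\Bigl(\bigl|\|\xi\|^2-\mathbb E\|\xi\|^2\bigr|>4a\sqrt T\,x\Bigr)\leq2\exp(-x),\qquad x\geq1.
\end{equation}
This is the only cited result used in the proofs.

\section{Problem Setting}

\subsection{Ensemble Clock Model with Faults}

Let $h_i[k]$ be the deviation of the $i$th clock reading from the ideal time at step $k\geq0$, and let $\tau$ be the sampling interval.
The nominal clock is a zero-mean Gaussian process $X$ of known law, such that $\triangle_1^2X$ is stationary, is not identically zero, and has a bounded spectral density.
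This includes the second-order model of \cite{eem}, for which $\triangle_1^2X$ is a moving average of order one.
The analytical Allan variance is
\[
\sigma_{\sf A}^2(m\tau):=\frac{s_m}{2(m\tau)^2},\qquad
s_m:=\mathbb E\bigl[(\triangle_m^2X[k])^2\bigr]>0.
\]
Let $S$ bound the spectral norms of all finite covariance matrices of $\triangle_1^2X$.
By \eqref{eq:tri}, $m^4S$ is such a bound for $\triangle_m^2X$.
Hence \eqref{eq:LM} and the Borel--Cantelli lemma give
\begin{equation}\label{eq:lln}
W_m(X;T)/T\rightarrow s_m\quad\mbox{almost surely}.
\end{equation}

Fix an integer $f\geq1$ with $r:=N-2f>0$.
A \emph{scenario} is a joint law of $h_1,\ldots,h_N$ together with a set $H$ of $N-f$ labels, such that the $h_i$ with $i\in H$ are independent copies of $X$.
The other clocks are unrestricted.
They may be healthy, nonstationary, or dependent on the deviations of all the healthy clocks.

A time scale algorithm observes the differences $h_i-h_j$ without noise and does not know $H$.
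From these data, and possibly from independent randomness, it computes $z-h_1$, where $z$ is the deviation of the time scale from the ideal time.
It then knows $z-h_i$ for every $i$, so it does not matter whether clock $1$ is healthy.
The algorithm is \emph{real-time} if it uses only data up to step $k$ to compute $z[k]-h_1[k]$.

\subsection{Problems to Discuss}

\subsubsection{The Minimax Allan Variance}

The statistical Allan variance of the time scale is
\[
\hat\sigma_{\sf A}^2(m;T):=\frac{W_m(z;T)}{2(m\tau)^2T}.
\]
For a fixed $m$, let $\rho^\star_m(N,f)$ be the infimum of the numbers $a$ with the following property.
For every $\delta>0$, some algorithm, not necessarily real-time, satisfies
\[
\mathbb P\Bigl(\limsup_{T\rightarrow\infty}\hat\sigma_{\sf A}^2(m;T)\leq a\,\sigma_{\sf A}^2(m\tau)\Bigr)\geq1-\delta
\]
in every scenario.
Thus $1/\rho_m^\star$ is the number of trusted clocks that the ensemble is worth.

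\subsubsection{An Illustrative Attack}

Take three healthy clocks and a fourth one with
\[
h_4=h_1+h_2+h_3 .
\]
Every pairwise difference has twice the nominal covariance.
Since the differences are Gaussian, their joint law is exactly that of four healthy clocks, and no test can detect the fault.
Nevertheless, the ensemble mean is $(h_1+h_2+h_3)/2$, whose Allan variance is $\frac34\sigma_{\sf A}^2$.
The faulty clock has amplified the unobservable component.
The result is worse than the mean of $N-f=3$ healthy clocks, and even of $N-2f=2$.

This leads to three questions.
\begin{itemize}
\item[{\bf Q1}] How much instability can faulty clocks force on every algorithm?
\item[{\bf Q2}] Which ensemble mean weights should be used after some pairwise comparisons have failed?
\item[{\bf Q3}] Can one real-time algorithm attain the limit at all averaging times?
\end{itemize}
Section~3 addresses {\bf Q1}.
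Sections~4.1 and 4.2 address {\bf Q2} as a problem in Euclidean geometry.
Section~4.3 addresses {\bf Q3}, and Section~4.4 treats unequal clocks.

\section{Analysis of Attacks on the Ensemble Mean}

\subsection{Division of the Faulty Clocks}

In our attacks, $e$ faulty clocks pass every comparison, as in the example above.
The other $f-e$ contradict an equally large group of healthy clocks, in such a way that the algorithm cannot tell which group is right.
The resulting variance factor will be
\[
R(e):=\frac{\varphi(e)}{r+2e},\qquad
\varphi(e):=\frac{\bigl(\sqrt{N-f+e}+\sqrt e\bigr)^2}{N-f}.
\]
Note that $\varphi=\varphi(e)$ satisfies
\begin{equation}\label{eq:phi}
(\varphi-1)^2=\frac{4e\varphi}{N-f},\qquad
(\varphi+1)^2=\frac{4(N-f+e)\varphi}{N-f}.
\end{equation}

\begin{lemma}\label{lem:R}
The maximum of $R(e)$ over real $e\in[0,f]$ is $\rho(N,f)$.
It is attained at an integer if $N\geq4f$ or $4f$ divides $N^2$.
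In every case, some integer $e\in[0,f]$ satisfies $R(e)\geq\rho(N,f)/(1+2/\sqrt f)$.
\end{lemma}

\begin{IEEEproof}
Eliminating $e$ by \eqref{eq:phi} gives
\begin{equation}\label{eq:square}
\frac1{R(e)}=\frac{Nr}{N+r}+\frac{N-f}{2}\left(\frac1{\varphi(e)}-\frac f{N-f}\right)^2 .
\end{equation}
The function $\varphi$ is increasing, and the square vanishes at $e^\star:=r^2/(4f)$.
If $N\geq4f$, then $e^\star\geq f$ and the maximum is $R(f)=\rho$.
Otherwise it is $R(e^\star)=1/N+1/r=\rho$, and $e^\star$ is an integer exactly when $4f$ divides $N^2$.

For the last claim, let $N<4f$ and $e=\lfloor e^\star\rfloor$.
As a function of $x=\sqrt{e/(N-f)}$, the quantity $1/\varphi=(\sqrt{1+x^2}-x)^2$ has Lipschitz constant $2$.
The last term of \eqref{eq:square} is therefore at most
\[
2\bigl(\sqrt{e^\star}-\sqrt e\bigr)^2\leq2\min\{e^\star,1\}\leq2\sqrt{e^\star}=r/\sqrt f .
\]
Multiplying \eqref{eq:square} by $\rho\leq2/r$ finishes the proof.
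\end{IEEEproof}

\subsection{Lower Bound for All Algorithms}

\begin{theorem}\label{thm:lower}
Let $e\in\{0,\ldots,f\}$ and $m\geq1$.
For every algorithm, there is a scenario in which
\[
\limsup_{T\rightarrow\infty}\hat\sigma_{\sf A}^2(m;T)\geq R(e)\,\sigma_{\sf A}^2(m\tau)
\]
with probability at least $1/(2N)$.
Consequently, $\rho_m^\star(N,f)\geq R(e)$.
\end{theorem}

\begin{IEEEproof}
We construct vectors $y_1,\ldots,y_N$ in some $\mathbb R^d$, and $M\leq2N$ pairs $(H_a,\theta_a)$ with $|H_a|=N-f$, such that
\begin{equation}\label{eq:config}
\{y_i-\theta_a\}_{i\in H_a}\ \mbox{is orthonormal},\qquad
\|\theta_a-\bar\theta\|^2=R(e)
\end{equation}
for every $a$, where $\bar\theta$ is the average of the $\theta_a$.
Split $\mathds N$ into a set $K$ of size $n:=r+2e$ and two sets $K_+$ and $K_-$ of size $g:=f-e$.

\emph{The case $e=0$.}
Take orthonormal vectors $v_1,\ldots,v_N$ and let $\bar v$ be their average over $K$.
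Put $y_i=v_i$ on $K\cup K_+$ and $y_i=2\bar v+v_i$ on $K_-$.
Since $\langle v_i,\bar v\rangle=\|\bar v\|^2=1/r$ for $i\in K$, the two pairs $(K\cup K_+,0)$ and $(K\cup K_-,2\bar v)$ satisfy \eqref{eq:config}.

\emph{The case $e\geq1$.}
For each nonempty set $K'$ among $K$, $K_+$, and $K_-$, take vectors $v_i$, $i\in K'$, with Gram matrix $I-\mathds 1\mathds 1^{\sf T}/|K'|$.
These sum to zero.
Place the families in mutually orthogonal subspaces, all orthogonal to a unit vector $w$.
Put
\[
y_i=v_i\quad(i\in K),\qquad
y_j=v_j\pm\sqrt{\tfrac1g+\tfrac1n}\;w\quad(j\in K_\pm).
\]
All distances within $K\cup K_+$ and within $K\cup K_-$ equal $\sqrt2$.
Arrange $K$ on a cycle.
For each of its $n$ cyclic intervals $B$ of length $e$ and each sign, put
\[
H_{B,\pm}=(K\setminus B)\cup K_\pm,\qquad
\theta_{B,\pm}=\sqrt{\frac{\varphi}{N-f}}\left(\pm\sqrt{\frac gn}\;w-\frac1{\sqrt e}\sum_{i\in B}v_i\right).
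\]
These $2n$ vectors have average zero.
Since $\|\sum_{i\in B}v_i\|^2=e(n-e)/n$ and $g+n-e=N-f$, each has squared norm $\varphi/n=R(e)$.
For $i\in K\setminus B$ and $j\in K_\pm$, \eqref{eq:phi} and $n+g=N-f+e$ give
\[
\|y_i\|^2=1-\frac1n,\quad
\langle y_i,\theta_{B,\pm}\rangle=\frac{\varphi-1}{2n},\qquad
\|y_j\|^2=1+\frac1n,\quad
\langle y_j,\theta_{B,\pm}\rangle=\frac{\varphi+1}{2n}.
\]
Thus every point labelled by $H_{B,\pm}$ is at distance one from $\theta_{B,\pm}$.
Together with the mutual distances $\sqrt2$, this proves \eqref{eq:config}.

\emph{From vectors to clocks.}
Let $X_1,\ldots,X_d$ be independent nominal clocks, and write $X(y):=\sum_ly^{(l)}X_l$ for $y\in\mathbb R^d$.
In scenario $a$, set $h_i=X(y_i-\theta_a)$.
By \eqref{eq:config} and Gaussianity, the clocks in $H_a$ are independent copies of $X$.

The observed differences $X(y_i-y_j)$ do not depend on $a$.
With the same internal randomness in all scenarios, the time scale is therefore $z_a=Y-X(\theta_a-\bar\theta)$ for a common sequence $Y$.
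The cross terms cancel on averaging over $a$, so
\[
\frac1M\sum_aW_m(z_a;T)\geq\frac1M\sum_aW_m\bigl(X(\theta_a-\bar\theta);T\bigr).
\]
By \eqref{eq:lln}, the right side divided by $T$ tends to $R(e)s_m$ almost surely.
Hence, almost surely, some $a$ has $\limsup_TW_m(z_a;T)/T\geq R(e)s_m$.
For at least one fixed $a$, this event has probability at least $1/M$.
\end{IEEEproof}
\medskip

Theorem~\ref{thm:lower} and Lemma~\ref{lem:R} give the lower bound sought in {\bf Q1}.
Each faulty reading is a fixed linear combination of the current healthy deviations and independent simulated clocks.
The attacks thus use the ideal time, but no knowledge of the future.

\section{Fault-Tolerant Explicit Ensemble Mean}

\subsection{Weights for a Given Conflict Graph}

Let $G$ be a graph on $\mathds N$ whose edges are the pairs that have failed a comparison.
Every edge contains a faulty clock.
The usual response is to discard both ends of an edge and to analyze the remaining clocks alone.
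To reach \eqref{eq:rho}, we must also use the fact that a healthy clock with zero weight still constrains every clock with which it agrees.

\subsubsection{Balanced Fractional Matching}

Choose numbers $\mu_{ij}=\mu_{ji}\geq0$ on the edges of $G$ that solve
\begin{equation}\label{eq:qp}
\min\ \sum_{i\in\mathds N}\kappa_i^2
\quad{\rm s.t.}\quad
\kappa_i:=1-\sum_{j\sim i}\mu_{ij}\geq0,\quad i\in\mathds N .
\end{equation}
Let $g$ be the sum of $\mu_{ij}$ over the edges, and put
\[
e:=f-g,\qquad n:=\sum_i\kappa_i=r+2e,\qquad J:=\{i:\kappa_i>0\}.
\]
The \emph{level} of a clock is $t_i:=\kappa_i$ for $i\in J$, and $t_j:=\max_{i\sim j}\kappa_i$ for $j\notin J$.

\begin{lemma}\label{lem:match}
Let $H$ be an independent set of size $N-f$.
Then $J$ is independent, and
\begin{equation}\label{eq:counts}
\sum_{i\in J\setminus H}\kappa_i\leq e,\qquad
\sum_{i\in J}(1-\kappa_i)\leq g,\qquad
\sum_{i\in J}(2-\kappa_i)\leq N .
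\end{equation}
Furthermore, every function $\Phi\geq0$ with $\Phi(0)=0$ satisfies
\begin{equation}\label{eq:charge}
\sum_{j\in H\setminus J}\Phi(t_j)\leq\sum_{i\in J\setminus H}(1-\kappa_i)\Phi(\kappa_i).
\end{equation}
\end{lemma}

\begin{IEEEproof}
If $J$ contained an edge, increasing its value would decrease the cost in \eqref{eq:qp}.
So $J$ is independent, which gives the second inequality in \eqref{eq:counts}.
The third follows from $N=n+2g$.
Every edge has an end outside $H$, so $\sum_{i\notin H}(1-\kappa_i)\geq g$.
This gives the first.

Let $j\notin J$ and $\mu_{ij}>0$.
If $j$ had a neighbor $i'$ with $\kappa_{i'}>\kappa_i$, moving a small amount from $\mu_{ij}$ to $\mu_{i'j}$ would decrease the cost.
Hence $\kappa_i=t_j$.
If also $j\in H$ and $t_j>0$, then $i\in J\setminus H$.
Since $\sum_i\mu_{ij}=1$, we obtain $\Phi(t_j)=\sum_{i\in J\setminus H}\mu_{ij}\Phi(\kappa_i)$ for such $j$.
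Summing over $j$ proves \eqref{eq:charge}.
\end{IEEEproof}

\subsubsection{Explicit Weights}

If $e\leq0$, let $q(G)$ be uniform on $J$.
If $e>0$, define $L>0$, $p$, $\gamma$, and $C$ by
\begin{equation}\label{eq:par}
p=L(L+2)=\frac{N-f}{e},\qquad
\gamma=\max\Bigl\{L,\frac Nn\Bigr\},\qquad
C=\frac{2(L+2)}{L}\,\frac{(\gamma-L)^2}{\gamma^2-1},
\end{equation}
with the convention $C=0$ when $g=0$.
The ensemble mean weight is
\begin{equation}\label{eq:weights}
q_i(G):=\frac{\lambda(\kappa_i)}{\sum_j\lambda(\kappa_j)},\qquad
\lambda(\kappa):=\Bigl(L+1-\sqrt{1+(p+C)(1-\kappa)}\Bigr)_+ .
\end{equation}
The denominator is shown to be positive in the proof of Theorem~\ref{thm:geo}.
The function $\lambda$ is nondecreasing, with $\lambda(0)=0$ and $\lambda(1)=L$.
In particular, the weights are equal if $G$ has no edges.

The analysis needs one scalar inequality.
Put
\[
\psi:=\lambda^2+2\lambda,\qquad
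\nu:=\frac{\kappa}{2-\kappa},\qquad
b:=\frac1\gamma-\nu,
\]
all regarded as functions of $\kappa\in[0,1]$.
From \eqref{eq:weights},
\begin{equation}\label{eq:obj}
2(L+2)\lambda-\psi=\bigl(p\kappa-C(1-\kappa)\bigr)_+ .
\end{equation}

\begin{lemma}\label{lem:scalar}
Suppose that $e>0$ and $g>0$.
There is a nonincreasing function $\omega:[0,1]\rightarrow[0,1]$, equal to one wherever $\lambda=0$, such that
\begin{equation}\label{eq:budget}
\psi+(1-\kappa)(1-\omega^2)\leq p\kappa
\end{equation}
and, with $\eta:=1-\omega$,
\begin{equation}\label{eq:key}
\lambda\leq\eta b\quad\mbox{wherever }\lambda\omega>0 .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Note that $\gamma>1$, because $g>0$.
Where $\lambda>0$, put
\[
U:=C+\frac{2\lambda(p+C)}{L+2-\lambda},\qquad\omega:=\sqrt{(1-U)_+}.
\]
Then $\omega$ is nonincreasing.
On this range $(p+C)(1-\kappa)=(L-\lambda)(L+2-\lambda)$, so \eqref{eq:obj} gives
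\begin{equation}\label{eq:Uid}
\psi+(1-\kappa)U=p\kappa .
\end{equation}
This proves \eqref{eq:budget}, which is trivial where $\lambda=0$.

Let $\mathcal I$ be the interval where $\lambda>0$ and $U<1$, and suppose that it is nonempty.
On $\mathcal I$ we have $U=2\eta-\eta^2>0$.
We must show that $u:=\lambda/\eta+\nu$ is at most $1/\gamma$ on $\mathcal I$.

First, $\psi\leq p/2$ on $\mathcal I$.
Indeed, $C<1$.
If $L\leq1$, this implies $6(\gamma-L)^2<\gamma^2-1$, and the discriminant of this quadratic inequality in $\gamma$ gives $L^2>5/6$.
Thus $L>0.9$ in every case.
Now $U<1$ yields $\lambda<(L+2)/(2p+1)<1/2$, so $\psi<5/4<p/2$.

Next, we show that
\begin{equation}\label{eq:boot}
u\leq1\quad\Longrightarrow\quad u\leq1/\gamma .
\end{equation}
Substituting $\kappa=2\nu/(1+\nu)$ in \eqref{eq:Uid} gives
\[
2\nu p=\psi+U+\nu(\psi-U)
=2(\lambda+\eta)-(\eta^2-\lambda^2)+\nu(\lambda^2+\eta^2)-2\nu(\eta-\lambda).
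\]
If $u\leq1$, then $0\leq\nu\eta\leq\eta-\lambda$, and so
$\nu(\lambda^2+\eta^2)\leq\nu\eta(\lambda+\eta)\leq\eta^2-\lambda^2$.
Hence $\nu p\leq\lambda+\eta$.
The definition of $U$ can be written as $C(L+2+\lambda)=U(L+2-\lambda)-2\lambda p$.
Therefore,
\[
2\eta(L+2)(1-Lu)-C(L+2+\lambda)-\eta^2(L-\lambda)=2\eta(\lambda+\eta-\nu p)\geq0 .
\]
Since $(L+2+\lambda)(L-\lambda)=p-\psi$, the arithmetic--geometric mean inequality gives
\[
(L+2)(1-Lu)\geq\sqrt{C(p-\psi)}\geq\sqrt{Cp/2}\geq(L+2)(1-L/\gamma).
\]
This is \eqref{eq:boot}.

Finally, $\lambda\rightarrow0$ at the left end of $\mathcal I$.
If $C>0$, then $\eta$ has a positive limit there and $\kappa\rightarrow C/(p+C)<1$, so the limit of $u$ is below one.
If $C=0$, then $L=\gamma$, $\kappa\rightarrow0$, and $u\rightarrow1/L<1$.
The function $u$ is continuous on $\mathcal I$ and, by \eqref{eq:boot}, takes no value in $(1/\gamma,1]$.
Hence $u\leq1/\gamma$ throughout $\mathcal I$.
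\end{IEEEproof}

\subsection{Worst-Case Error of the Ensemble Mean}

In the next theorem, $y_i$ represents the normalized record of second differences of clock $i$.
Nothing is assumed about the distances along the edges of $G$.

\begin{theorem}\label{thm:geo}
Let $H$ be an independent set of $G$ of size $N-f$.
Let $y_1,\ldots,y_N$ be vectors in a Euclidean space such that $\{y_i\}_{i\in H}$ is orthonormal and $\|y_i-y_j\|^2=2$ for all distinct nonadjacent $i$ and $j$.
Then
\[
\Bigl\|\sum_iq_i(G)\,y_i\Bigr\|^2\leq\rho(N,f).
\]
\end{theorem}

\begin{IEEEproof}
By \eqref{eq:counts}, $e\geq0$.
If $e=0$, then $J\subseteq H$ and $|J|\geq n=r$, so the squared norm is $1/|J|\leq R(0)\leq\rho$.

Let $e>0$.
Write $\lambda_i:=\lambda(\kappa_i)$, $\psi_i:=\psi(\kappa_i)$, $Z:=\sum_i\lambda_i$, and $\Psi:=\sum_i\psi_i$.
We show that $\Psi/Z^2\leq\rho$, and then that the squared norm is at most $\Psi/Z^2$.

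\emph{Step 1: the value of $\Psi/Z^2$.}
By \eqref{eq:obj} and \eqref{eq:counts},
\[
2(L+2)Z-\Psi\geq pn-Cg .
\]
Also $(L+2)^2Z^2\geq\Psi\,(2(L+2)Z-\Psi)$.
Both $Z>0$ and $\Psi/Z^2\leq\rho$ will therefore follow from
\begin{equation}\label{eq:value}
\frac{pn-Cg}{(L+2)^2}\geq\frac1\rho .
\end{equation}
If $C=0$, the left side is $1/R(e)$, because $(L+2)/L=\varphi(e)$.
Lemma~\ref{lem:R} then gives \eqref{eq:value}.

If $C>0$, then $\gamma=N/n>L$ and $g=n(\gamma-1)/2$.
The relation $pe=N-f$ reads $p(n-r)=N+r$, so $r=n(p-\gamma)/(p+1)$.
Substitution gives
\[
\frac{pn-Cg}{(L+2)^2}=\frac{n\gamma(p-\gamma)}{p(\gamma+1)}=\frac{Nr}{N+r}.
\]
This equals $1/\rho$ provided that $N<4f$.
To verify this condition, note that
\[
0<N-Ln=\frac{(L+1)(2f-rL)}{L+2}.
\]
If $N\geq4f$, then $r\geq2f$ and $p\geq3$, so $L\geq1$, which contradicts this inequality.

\emph{Step 2: the effect of the edges.}
Put $E_{ii}:=0$ and $E_{ij}:=1-\frac12\|y_i-y_j\|^2$ for $i\neq j$.
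The matrix $E$ is supported on the edges of $G$, and
\begin{equation}\label{eq:gram}
\Bigl\|\sum_ix_iy_i\Bigr\|^2=x^{\sf T}(I+E)x\quad\mbox{whenever }\sum_ix_i=0 .
\end{equation}
Put $d_j:=\sum_iE_{ji}\lambda_i$, which vanishes for $j\in J$.
Write $\omega_i:=\omega(t_i)$, $\eta_i:=\eta(t_i)$, and $b_i:=b(t_i)$.
If $g=0$, all levels equal one, and we set $\omega(1)=0$, so that \eqref{eq:budget} still holds at that level.
We claim that
\begin{equation}\label{eq:loss}
\sum_{j\in H\setminus J}\bigl(\eta_j^2-2\omega_jd_j\bigr)\leq\sum_{i\in J\setminus H}(1-\kappa_i)(1-\omega_i^2).
\end{equation}
Since $1-\omega^2=\eta^2+2\eta\omega$, and \eqref{eq:charge} applies to $\eta^2$, it suffices to prove
\begin{equation}\label{eq:cross}
-2\sum_{j\in H\setminus J}\omega_jd_j\leq2\sum_{i\in J\setminus H}(1-\kappa_i)\eta_i\omega_i .
\end{equation}

Define
\[
A:=\bigl\{i\in(J\setminus H)\cup(H\setminus J):\lambda(t_i)\omega_i>0\bigr\},\qquad
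D:=\{i\in J:\omega_i=0\}.
\]
A nonzero term $\omega_jE_{ji}\lambda_i$ on the left of \eqref{eq:cross} has $i\in J\setminus H$ and $i\sim j$, so $t_i\leq t_j$.
By the monotonicity of $\lambda$ and $\omega$, both $i$ and $j$ belong to $A$.
We may thus assume that $A$ is nonempty.
The same monotonicity and the independence of $J$ show that no edge joins $D$ to $A\cup D$.
Every edge within $A$ joins $J\setminus H$ to $H\setminus J$.

By \eqref{eq:key}, $b$ is positive wherever $\lambda\omega>0$.
Such a level exists and $b$ is decreasing, so $b$ is also positive wherever $\lambda=0$.
Hence $b_i>0$ on $A$ and on $J\setminus D$.
By \eqref{eq:counts},
\[
\sum_{i\in J}(2-\kappa_i)b_i=\sum_{i\in J}\Bigl(\frac{2-\kappa_i}{\gamma}-\kappa_i\Bigr)\leq\frac N\gamma-n\leq0 .
\]
Together with \eqref{eq:charge}, this gives
\begin{equation}\label{eq:anchor}
0<\sum_{i\in A}b_i\leq\sum_{i\in J\setminus D}(2-\kappa_i)b_i
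\leq\sum_{i\in D}\Bigl(\kappa_i-\frac{2-\kappa_i}\gamma\Bigr)\leq|D|\Bigl(1-\frac1\gamma\Bigr).
\end{equation}
In particular, $D$ is nonempty.

For $i\in A$, put $c_i:=\lambda(t_i)/\omega_i$, which is nondecreasing in the level.
For $s>0$, define a vector $x(s)$ as follows.
On $A$, set $x_i(s)=\omega_i$ if $c_i>s$, and $x_i(s)=0$ otherwise.
On $D$, use the constant $-|D|^{-1}\sum_{i\in A}x_i(s)$.
Set all other entries to zero.
By the Cauchy--Schwarz inequality and \eqref{eq:anchor},
\[
\sum_{i\in D}x_i(s)^2=\frac1{|D|}\Bigl(\sum_{i\in A}x_i(s)\Bigr)^2
\leq\Bigl(1-\frac1\gamma\Bigr)\sum_{i\in A}\frac{x_i(s)^2}{b_i}.
\]
The entries of $x(s)$ sum to zero, so the quadratic form in \eqref{eq:gram} is nonnegative.
Since $b+1-1/\gamma=1-\nu$, we obtain
\[
-2\sum_{i\in A\cap J}\,\sum_{j\in A\cap H}E_{ij}x_i(s)x_j(s)\leq\sum_{i\in A}\frac{1-\nu(t_i)}{b_i}\,x_i(s)^2 .
\]
Integrate over $s>0$.
Along an edge we have $c_i\leq c_j$, so the integral of $x_i(s)x_j(s)$ is $\omega_i\omega_jc_i=\lambda_i\omega_j$.
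Thus
\[
-2\sum_{j\in H\setminus J}\omega_jd_j
\leq\sum_{i\in A}\frac{1-\nu(t_i)}{b_i}\,\lambda(t_i)\omega_i
\leq\sum_{i\in A}\bigl(1-\nu(t_i)\bigr)\eta_i\omega_i
\leq\sum_{i\in J\setminus H}(2-\kappa_i)\bigl(1-\nu(\kappa_i)\bigr)\eta_i\omega_i,
\]
where the last two steps use \eqref{eq:key} and \eqref{eq:charge}.
As $(2-\kappa)(1-\nu)=2(1-\kappa)$, this is \eqref{eq:cross}.

\emph{Step 3: comparison with the healthy clocks.}
Let $\bar y:=\sum_iq_iy_i$, and define $\beta$ by
\[
Z^2\|\bar y\|^2=\sum_i\lambda_i^2+2\beta Z .
\]
It remains to show that $\beta\leq1$.
Since $J$ is independent, \eqref{eq:gram} gives
$\|y_j-\bar y\|^2=1+\sum_iq_i^2-2(\lambda_j+d_j)/Z$.
For $j\in H$ we have $\|y_j\|=1$, and therefore
\[
Z\langle y_j,\bar y\rangle=\beta+\lambda_j+d_j .
\]
Set $a_j:=1+\lambda_j$ on $H\cap J$ and $a_j:=\omega_j$ on $H\setminus J$.
Expanding with the orthonormality on $H$ yields
\begin{equation}\label{eq:final}
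0\leq\Bigl\|Z\bar y-\sum_{j\in H}a_jy_j\Bigr\|^2=Q_0+2(\beta-1)Q_1,
\end{equation}
where
\begin{align*}
Q_0&:=\sum_{i\in J\setminus H}\psi_i+\sum_{j\in H\setminus J}\bigl(\eta_j^2-2\omega_jd_j\bigr)-(N-f),\\
Q_1&:=\sum_{i\in J\setminus H}\lambda_i+\sum_{j\in H\setminus J}\eta_j-(N-f).
\end{align*}
By \eqref{eq:loss}, \eqref{eq:budget}, and \eqref{eq:counts}, we have $Q_0\leq pe-(N-f)=0$.
By \eqref{eq:charge},
\[
Q_1\leq\sum_{i\in J\setminus H}\bigl(\lambda_i+(1-\kappa_i)\eta_i\bigr)-pe .
\]
Each summand is strictly less than $p\kappa_i$.
If $\lambda_i=0$, the summand is zero.
Otherwise this follows from \eqref{eq:budget}, since $\lambda_i<\psi_i$ and $\eta_i\leq1-\omega_i^2$.
Hence $Q_1<0$, also when the sum is empty.
Now \eqref{eq:final} forces $\beta\leq1$.
\end{IEEEproof}
\medskip

Theorem~\ref{thm:geo} answers {\bf Q2}.
The weights depend only on the graph and on $f$, and require only the convex quadratic program \eqref{eq:qp}.
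No search over subsets of clocks is needed.

\subsection{Real-Time Time Scale Generation}

\subsubsection{Algorithm}

Fix $\delta\in(0,1)$ and define the tolerances
\[
\varepsilon_m(T):=8m^4S\sqrt T\,\log\frac{6N^2m^2T^2}{\delta},\qquad m,T\geq1 .
\]
The pair $(i,j)$ passes the test $(m,T)$ if
\begin{equation}\label{eq:test}
\bigl|W_m(h_i-h_j;T)-2s_mT\bigr|\leq\varepsilon_m(T).
\end{equation}
This test can be evaluated at step $T-1+2m$.
Let $G[k]$ contain the pairs that have failed some test by step $k$.
The time scale starts from $z[0]=h_1[0]$ and $z[1]=h_1[1]$, and follows
\begin{equation}\label{eq:alg}
\triangle_1^2z[k]=\sum_iq_i\bigl(G[k+2]\bigr)\,\triangle_1^2h_i[k].
\end{equation}
The weights sum to one, so $z-h_1$ is computed in real time from clock differences alone.
The starting values do not affect the Allan variance.

\subsubsection{Stability at All Averaging Times}

We first allow errors in the hypotheses of Theorem~\ref{thm:geo}.

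\begin{lemma}\label{lem:approx}
Let $H$ be an independent set of $G$ of size $N-f$, and let $s,\varepsilon>0$.
Suppose that $\bigl|\|y_i\|^2-s\bigr|\leq\varepsilon$ for $i\in H$, and that $\bigl|\|y_i-y_j\|^2-2s\bigr|\leq\varepsilon$ for distinct nonadjacent $i$ and $j$.
Then $\|\sum_iq_i(G)y_i\|^2\leq\rho(N,f)(s+2N\varepsilon)$.
\end{lemma}

\begin{IEEEproof}
Put $s':=s+2N\varepsilon$.
Define a symmetric matrix $F$ by $F_{ii}=s'-\|y_i\|^2$ for $i\in H$, $F_{ii}=s'-s$ for $i\notin H$, and $F_{ij}=0$ on edges.
For the remaining pairs, put
\[
F_{ij}=\tfrac12\bigl(\|y_i-y_j\|^2+F_{ii}+F_{jj}\bigr)-s' .
\]
Then $F_{ii}\geq(2N-1)\varepsilon$ and $|F_{ij}|\leq3\varepsilon/2$ for $i\neq j$.
By diagonal dominance, $F$ is the Gram matrix of some vectors $\zeta_i$.
The vectors $(y_i\oplus\zeta_i)/\sqrt{s'}$ satisfy the hypotheses of Theorem~\ref{thm:geo}.
Dropping the second component can only decrease the norm of their weighted mean.
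\end{IEEEproof}

\begin{theorem}\label{thm:alg}
In every scenario, with probability at least $1-\delta$, the time scale \eqref{eq:alg} satisfies
\[
W_m(z;T)\leq\rho(N,f)\Bigl[s_mT+4N^3\varepsilon_m(T)+m^5N^2\bigl(s_1+4N\varepsilon_1(T+2m)\bigr)\Bigr]
\]
simultaneously for all $m,T\geq1$.
On this event, for every fixed $m$,
\[
\hat\sigma_{\sf A}^2(m;T)\leq\rho(N,f)\,\sigma_{\sf A}^2(m\tau)+O\bigl(T^{-1/2}\log T\bigr),
\]
where the implied constant does not depend on the scenario.
\end{theorem}

\begin{IEEEproof}
Consider the event that all pairs in $H$ pass all tests, and that $|W_m(h_i;T)-s_mT|\leq\varepsilon_m(T)$ for all $i\in H$ and all $m,T$.
It involves at most $N^2$ sequences.
By \eqref{eq:LM}, its complement has probability at most $\frac\delta3\sum_{m,T}(mT)^{-2}<\delta$.
We work on this event, so that $H$ is independent in every $G[k]$.

Fix $m$ and $T$.
Call an index $k<T$ regular if $G[k+2]=G[k+2m]$.
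Edges are never removed, so the regular indices with a given graph $G$ form an interval $k_1\leq k<k_2$.
On this interval, \eqref{eq:tri} and \eqref{eq:alg} give
$\triangle_m^2z[k]=\sum_iq_i(G)\triangle_m^2h_i[k]$.
Every nonadjacent pair of $G$ has passed the test $(m,k_2)$, and also $(m,k_1)$ if $k_1>0$.
Lemma~\ref{lem:approx} thus applies to the vectors $(\triangle_m^2h_i[k])_{k_1\leq k<k_2}$ with $s=s_m(k_2-k_1)$ and $\varepsilon=2\varepsilon_m(T)$.
It gives
\[
\sum_{k=k_1}^{k_2-1}\bigl(\triangle_m^2z[k]\bigr)^2\leq\rho\bigl(s_m(k_2-k_1)+4N\varepsilon_m(T)\bigr).
\]
There are at most $N^2$ such intervals, which accounts for the first two terms.

The same argument with $m=1$ and an interval of length one gives
$(\triangle_1^2z[k])^2\leq\rho\,(s_1+4N\varepsilon_1(k+1))$ for every $k$.
By \eqref{eq:tri}, an irregular index therefore contributes at most $m^4\rho\,(s_1+4N\varepsilon_1(T+2m))$.
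The graph changes at most $N(N-1)/2$ times, and each change makes at most $2m-2$ indices irregular.
This accounts for the last term.
\end{IEEEproof}
\medskip

Combining Theorems~\ref{thm:lower} and \ref{thm:alg} with Lemma~\ref{lem:R} gives the main result, which answers {\bf Q3}.

\begin{theorem}\label{thm:main}
Consider the model of Section~2.1.
If $N\geq4f$ or $4f$ divides $N^2$, then
\[
\rho_m^\star(N,f)=\rho(N,f)\quad\mbox{for every }m\geq1 .
\]
For all other $N>2f$, we have $\rho(N,f)/(1+2/\sqrt f)\leq\rho_m^\star(N,f)\leq\rho(N,f)$.
The real-time algorithm \eqref{eq:alg} achieves the factor $\rho(N,f)$ for all $m$ simultaneously.
\end{theorem}

Table~\ref{table:ex} lists some exact values.
For small $f/N$,
\[
1/\rho_m^\star=N-2\sqrt{Nf}+O(f),
\]
so the loss is much larger than $f$ or $2f$ clocks.
This loss is incurred only under attack.
If all $N$ clocks are healthy, then the graph stays empty with probability at least $1-\delta$, and \eqref{eq:alg} has the Allan variance of the plain average.

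\begin{table}[t]
\caption{Number of trusted clocks equivalent to an ensemble with $f$ Byzantine clocks.}
\label{table:ex}
\centering
\begin{tabular}{lcccccc}
$(N,f)$ & $(4,1)$ & $(10,1)$ & $(10,2)$ & $(100,1)$ & $(12,4)$ & $(60,25)$\\
\hline
$N-2f$ & 2 & 8 & 6 & 98 & 4 & 10\\
$1/\rho_m^\star$ & 1.33 & 5.19 & 3.82 & 81.8 & 3 & 8.57\\
\hline
\end{tabular}
\end{table}

\subsubsection{Application to Clock Synchronization}

The time scale can also serve as the destination of physical frequency regulation.
In the model of \cite{eem}, an input $u_i$ adds to the free-running deviation a known correction $\epsilon_i$ with $\triangle_1^2\epsilon_i[k-1]=\tau u_i[k]$.
The free-running differences therefore remain available to the algorithm.
With $\xi_i:=z-h_i$, choose $u_i[k]$ so that $\epsilon_i[k+1]=2\xi_i[k]-\xi_i[k-1]$.
The steered clock then differs from the time scale by
\[
h_i[k+1]+\epsilon_i[k+1]-z[k+1]=\triangle_1^2(h_i-z)[k-1].
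\]
On the event in the proof of Theorem~\ref{thm:alg}, this synchronization error has a bounded time-averaged square for every $i\in H$.

\subsection{Clocks of Unequal Quality}

Suppose now that a healthy clock $i$ has the law of $X/\sqrt{\pi_i}$, with known precisions $\pi_1\geq\cdots\geq\pi_N>0$.
Define $\rho_m^\star$ as before, relative to the Allan variance of $X$.
Put
\[
P_0:=\sum_{i>2f}\pi_i,\qquad
c^\star:=\max_{0\leq x\leq1/2}\frac{(1+x)(1-2x^2)}{1-x}=1.5867\ldots
\]
The best weighted mean of the clocks other than the $2f$ best has variance factor $1/P_0$.

\begin{corollary}
For every $m\geq1$,
\[
\frac1{P_0}\leq\rho_m^\star\leq\rho\bigl(P_0+2f\pi_{2f},\,f\pi_{2f}\bigr)\leq\frac{c^\star}{P_0}.
\]
One real-time algorithm achieves the upper bound for all $m$.
No constant smaller than $c^\star$ is valid for all ensembles.
\end{corollary}

\begin{IEEEproof}
For the lower bound, repeat the case $e=0$ of Theorem~\ref{thm:lower} with $K=\{2f+1,\ldots,N\}$, orthogonal vectors $v_i$ of squared norm $1/\pi_i$, and $\bar v=\sum_{i\in K}\pi_iv_i/P_0$.
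Then $\langle v_i,\bar v\rangle=\|\bar v\|^2=1/P_0$ on $K$, and the argument is unchanged.

For the upper bound, suppose that the $y_i$ with $i\in H$ are orthogonal with squared norms $1/\pi_i$, and that nonadjacent pairs have squared distance $1/\pi_i+1/\pi_j$.
Fix a large integer $M$.
Replace clock $i$ by $\lfloor M\min\{\pi_i/\pi_{2f},1\}\rfloor$ copies $y_i+\zeta_{il}$.
For each $i$, the $\zeta_{il}$ lie in a new orthogonal subspace and have the positive semidefinite Gram matrix $(M/\pi_{2f})I-\mathds 1\mathds 1^{\sf T}/\pi_i$.
Join two copies when their clocks are adjacent.

After division by $\sqrt{M/\pi_{2f}}$, the copies satisfy the hypotheses of Theorem~\ref{thm:geo} with $fM$ in place of $f$.
Add up the resulting weights for each clock, and drop the orthogonal components $\zeta_{il}$.
The weights depend only on $G$, $M$, and the known parameters, and a subsequence converges as $M\rightarrow\infty$.
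Since $\rho$ is continuous and homogeneous of degree $-1$, the limit weights have squared error at most $\rho(P_0+2f\pi_{2f},f\pi_{2f})$.
The proofs of Lemma~\ref{lem:approx} and Theorem~\ref{thm:alg} now apply with $2s_m$ replaced by $(1/\pi_i+1/\pi_j)s_m$ in \eqref{eq:test}, and with the tolerances and remainders multiplied by constants depending on the precisions.

Finally, $(N-2f)\rho(N,f)$ equals $(1+x)(1-2x^2)/(1-x)$ when $x=\sqrt{f/N}\leq1/2$, and is at most $3/2$ otherwise.
This gives the last inequality.
Theorem~\ref{thm:main}, with $\sqrt{f/N}$ tending to the maximizer, shows that $c^\star$ cannot be reduced.
\end{IEEEproof}

\section{Concluding Remarks}

The unobservable ensemble mean carries the time scale, and faulty clocks can disturb it without changing the law of any measurement.
For identical Gaussian clocks of known law and noise-free comparisons, we have found the resulting limit on the Allan variance, exactly when $N\geq4f$ or $4f$ divides $N^2$.
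When at most a quarter of the clocks are faulty, an optimal attack passes every comparison.
Beyond a quarter, the attacks that attain \eqref{eq:rho} combine hidden faults with open disagreement.
An explicit ensemble mean with graph-dependent weights meets the bound in both regimes.

Several questions remain open.
We have not determined the exact value when $N<4f$ and $4f$ does not divide $N^2$, nor for general unequal clocks.
The remainder in Theorem~\ref{thm:alg} has not been optimized in $N$ or $m$, and the tests require an accurate noise model.
Finally, the attacks of Section~3 use the ideal time, so an attacker with a poorer reference may cause a smaller loss.

\end{document}
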